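# How Robust Can Clustering with Tempered Exponential Measures Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tempered exponential measures (TEMs) give $k$-means clustering population minimizers that can resist outliers. We determine how far the choice of family can push this resistance. Under the growth condition known to give robustness, every TEM with at least two parameters has gross-error sensitivity at least $(1-t)^{-1/2}$, on the left and on the right. Both bounds are attained together, constant included, as the temperature $t$ tends to $1$.

On finite sample spaces the two sides separate. The right minimizer can have dimension-free sensitivity with $d$ parameters and $2d$ outcomes, while the left one needs of order $d^{(2-t)/(2-2t)}$ outcomes. Up to factors depending only on $t$, we find the best left robustness for every $d$, every number of outcomes above a fixed multiple of $d$, and every outlier weight up to $1/2$. The answer changes form at $t=2/3$. Above this value, Gaussian sufficient statistics lose a polynomial factor, and block-sparse ones are optimal.

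## 1 Introduction

Clustering with a Bregman divergence amounts to clustering members of an exponential family (Banerjee et al., 2005). One of the two cluster centers, or *population minimizers*, is then always the average, which a single outlier can move at will. Amid, Nock and Warmuth (2023), hereafter ANW, address this with TEMs. These deform exponential families by a temperature $t$ and divide the Bregman divergence by a factor that grows with the cumulant. ANW prove that the right minimizer is robust if the cumulant grows at least linearly. They also observe that the left minimizer may be robust at the same time.

These results say when the influence of an outlier is finite. To choose a family, one also needs to know how small that influence can be. The question is particular to TEMs. A general conformal divergence has a generator and a weight that can be chosen separately, whereas a TEM derives both from one integral over its sample space.

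**We give matching lower bounds and constructions for the best robustness a TEM can have.** Two limits appear. The first is set by the temperature and applies to both minimizers (Theorem 3). The second is set by the size of the sample space and applies to the left minimizer (Theorem 5, our main result). Finite sample spaces are the setting of later work on TEMs, such as boosting (Nock et al., 2023) and embeddings (Amid, Nielsen, Nock and Warmuth, 2023).

The second limit comes from a question about $\ell_p^n$: how close to disjointly supported must two vectors of a $d$-dimensional subspace be? Theorem 2 answers it up to constants. The Appendix contains the proofs.

## 2 Problem and related work

Fix $t\in(0,1)$ and put
$$s=1-t,\qquad p=\frac{2-t}{1-t},\qquad q=p-2=\frac{t}{1-t}.$$
The value $t=2/3$ corresponds to $p=4$. Unless stated otherwise, the positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $t$.

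A *family* with $d$ parameters consists of a finite measure $\xi$ and a statistic $\boldsymbol\phi$ such that $1,\phi_1,\dots,\phi_d$ are linearly independent in $L^p(\xi)$. Any carrier is absorbed in $\xi$. The cumulant $G_t$ of ANW is given by
$$D(\boldsymbol\theta):=1+sG_t(\boldsymbol\theta)=\big\|[1+s\boldsymbol\theta^\top\boldsymbol\phi]_+\big\|_{p}.\tag{1}$$
Their divergence on $\Theta=\{D>0\}$ is
$$B(\boldsymbol\theta'\|\boldsymbol\theta)=\frac{G_t(\boldsymbol\theta')-G_t(\boldsymbol\theta)-(\boldsymbol\theta'-\boldsymbol\theta)^\top\nabla G_t(\boldsymbol\theta)}{D(\boldsymbol\theta')}.$$
A family is *coercive* if $G_t(\boldsymbol\theta)=\Omega(\|\boldsymbol\theta\|)$, which is ANW's condition for right robustness. It is *symmetric* if $\boldsymbol\phi$ and $-\boldsymbol\phi$ have the same law under $\xi$.

A finite weighted sample has a left and a right loss,
$$L_{\rm l}(\boldsymbol\theta)=\mathbb E_i B(\boldsymbol\theta\|\boldsymbol\theta_i),\qquad L_{\rm r}(\boldsymbol\theta)=\mathbb E_i B(\boldsymbol\theta_i\|\boldsymbol\theta).$$
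Fix a side. We call the sample a *cluster* if its loss has a minimizer $\boldsymbol\theta_0$ with
$$\rho:=1-sL(\boldsymbol\theta_0)\ge 1/2.$$
A single point has $\rho=1$. The threshold only excludes samples so dispersed that their loss is nearly flat.

Giving weight $\epsilon\in(0,1/2]$ to an outlier $\boldsymbol\theta_*$ and weight $1-\epsilon$ to the cluster produces a new loss $L^\epsilon$. The *influence function* $\boldsymbol z(\boldsymbol\theta_*)$ is the derivative of its minimizer at $\epsilon=0$.

Rescaling $\boldsymbol\phi$ makes the Euclidean norm of $\boldsymbol z$ arbitrarily small without changing any clustering. To compare families we therefore use two standard invariant measures.

* The *sensitivity* is $\gamma=\sup(\boldsymbol z^\top g(\boldsymbol\theta_0)\boldsymbol z)^{1/2}$, over one-point clusters and all outliers. Here $g=\nabla^2G_t/D$ is the metric induced by $B$. This is the information-standardized gross-error sensitivity of Hampel et al. (1986). If $g$ is singular somewhere, the left influence function is undefined there and we set $\gamma_{\rm l}=\infty$.
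* The *displacement* is $\Delta(\epsilon)=\sup\{L^\epsilon(\boldsymbol\theta_0)-\inf L^\epsilon\}$, over all clusters and outliers. This is the analogue of the likelihood displacement of Cook (1986). It is defined at finite $\epsilon$, even if $L^\epsilon$ has no minimizer.

Earlier robustness results for such minimizers give conditions for bounded influence. Vemuri et al. (2011) treat total Bregman divergences, Nock et al. (2016) conformal divergences, and ANW TEMs. Roy et al. (2026) optimize the divergence for a given model when observations are contaminated. We optimize over the model, and our outliers are parameters. We are not aware of an earlier lower bound over TEM families.

The nearest geometric results concern Euclidean sections. Every $d$-dimensional subspace of $\ell_p^n$ has squared Euclidean distortion at least of order $d/n^{2/p}$, and random subspaces are optimal for every $p>2$ (Bennett et al., 1977; Figiel et al., 1977). The quantity that governs robustness turns out to be polynomially larger, and random subspaces stop being optimal for it when $p>4$. Almost disjoint pairs also appear as the obstruction to stable phase retrieval (Freeman et al., 2022).

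## 3 Population minimizers on an $L^p$ sphere

Let $E=\operatorname{span}(\phi_1,\dots,\phi_d)$ and $X=\mathbb R1\oplus E$. Write $N(x)=\|x_+\|_p$ and $\langle x,y\rangle=\int xy\,d\xi$, and define
$$\mathbb S=\{u\in\mathbb R_{\ge0}1+E:\ N(u)=1\},\qquad u_{\boldsymbol\theta}=\frac{1+s\boldsymbol\theta^\top\boldsymbol\phi}{D(\boldsymbol\theta)}.$$
The points $u_{\boldsymbol\theta}$ make up $\mathbb S\setminus E$, which is dense in $\mathbb S$. For $u\in\mathbb S$ let
$$v(u)=u_+^{p-1},\qquad T_u=\{y\in X:\langle y,v(u)\rangle=0\},\qquad Q_u(y)=\int u_+^qy^2\,d\xi-\langle y,v(u)\rangle^2.$$
The function $v(u_{\boldsymbol\theta})$ is the density of the TEM.

**Lemma 1.** *In every family the following hold.*

*(a) $sB(\boldsymbol\theta'\|\boldsymbol\theta)=1-\langle u_{\boldsymbol\theta'},v(u_{\boldsymbol\theta})\rangle$.*

*(b) A left cluster has $L_{\rm l}(\boldsymbol\theta)=L_{\rm l}(\boldsymbol\theta_0)+\rho B(\boldsymbol\theta\|\boldsymbol\theta_0)$. A right cluster has the minimizer*
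$$\boldsymbol\theta_0=\frac{\mathbb E_i[\boldsymbol\theta_i/D(\boldsymbol\theta_i)]}{\mathbb E_i[1/D(\boldsymbol\theta_i)]},$$
*and $\mathbb E_iu_{\boldsymbol\theta_i}=\rho u_{\boldsymbol\theta_0}$. On either side, the influence function is $1/\rho$ times that of the one-point cluster $\boldsymbol\theta_0$.*

*(c) $\gamma_{\rm r}^2=s^{-2}\sup_{u,u_*\in\mathbb S}Q_u(u_*)$. If $g$ is nowhere singular, $\gamma_{\rm l}$ is the least constant such that*
$$\langle y,v(u_*)\rangle^2\le\gamma_{\rm l}^2\,Q_u(y)\qquad\text{for all }u,u_*\in\mathbb S,\ y\in T_u.\tag{2}$$

(Proof in Appendix II.) Part (a) has the form of the pseudo-spherical score behind the divergence of Fujisawa and Eguchi (2008). On the right we always use the minimizer in (b). Its weights are normalized as in Nock et al. (2016, Lemma 1); the formula in the arXiv version of ANW omits the denominator.

Part (c) shows how the two sides differ. Right robustness needs an upper bound on $Q_u$, which Hölder's inequality supplies. Left robustness needs a lower bound, so $u$ and $y$ must never be nearly disjoint.

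## 4 A geometric result

Define
$$\Gamma_t(d,n)=\begin{cases}\max\left\{1,\ \dfrac{d^{p/2}}{n}\right\}&\text{if }t\le 2/3,\\[3mm]\max\left\{1,\ \Big(\dfrac{d^{p/2}}{n}\Big)^{2/q},\ \Big(\dfrac{d^2}{n}\Big)^{q/2}\right\}&\text{if }t>2/3.\end{cases}$$
In the second case the last term is the largest for $n\le d^{2/(2-t)}$. The middle term is the largest from there up to $n=d^{p/2}$.

**Theorem 2.** *There is an absolute integer $C_0$ such that the following hold for $d\ge2$.*

*(i) Every $d$-dimensional subspace $E\subseteq\ell_p^n$ contains a unit vector $x$ such that every hyperplane of $E$ contains a unit vector $y$ with*
$$\sum_i|x_i|^qy_i^2\le C/\Gamma_t(d,n).$$

*(ii) If $n\ge C_0d$, there is a $d$-dimensional subspace of $\ell_p^n$ in which all unit vectors $x,y$ satisfy*
$$\sum_i|x_i|^qy_i^2\ge c/\Gamma_t(d,n).$$

(Proof in Appendix III.) For (ii), we split $\mathbb R^d$ into $b$ blocks and give each ordered pair of blocks its own $n/b^2$ Gaussian coordinates. The reciprocal of the overlap is then at most of order
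$$b+\frac{d^{p/2}}{n}\,b^{\,2-p/2}.\tag{3}$$
The first term is the cost of separating the blocks. The second comes from vectors concentrated on one coordinate. It decreases with $b$ exactly when $p>4$, which explains the transition at $t=2/3$. Each pair of blocks needs at least as many coordinates as it has dimensions, which forces $b\lesssim n/d$ and produces the term $(d^2/n)^{q/2}$.

## 5 Limits on the robustness of population minimizers

**The limit set by the temperature.** The first result allows any sample space.

**Theorem 3.** *Every coercive family with $d\ge2$ satisfies*
$$\min\{\gamma_{\rm l},\gamma_{\rm r}\}\ge(1-t)^{-1/2}.$$
*Conversely, for every $\delta>0$ there is $t_0<1$ such that, for all $t\in(t_0,1)$ and all $d$, some coercive family satisfies*
$$\max\{\gamma_{\rm l},\gamma_{\rm r}\}\le(1+\delta)(1-t)^{-1/2}.$$

(Proof in Appendix IV.) So the simultaneous robustness suggested by ANW does occur, with no dependence on the dimension. The theorem also gives the exact rate at which it must be lost as one approaches exponential families.

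**The limit set by the sample space.** On the right, a small sample space is no obstacle.

**Lemma 4.** *Every symmetric family has $\gamma_{\rm r}\le2^{1/p}/(1-t)$ and $\Delta_{\rm r}(\epsilon)\le C\epsilon^2$.*

(Proof in Appendix V.) This covers the family on $2d$ equally weighted outcomes whose statistics are $\pm\boldsymbol e_1,\dots,\pm\boldsymbol e_d$. The left minimizer behaves differently.

**Theorem 5.** *Let $d\ge2$ and $\Gamma=\Gamma_t(d,n)$.*

*(i) Every family with $d$ parameters on at most $n$ outcomes satisfies, for all $\epsilon\in(0,1/2]$,*
$$\gamma_{\rm l}^2\ge c\,\Gamma,\qquad\Delta_{\rm l}(\epsilon)\ge c\min\{\Gamma\epsilon^2,\ \epsilon^{2-t}\}.$$

*(ii) If $n\ge4C_0d$, there is such a family that is symmetric and coercive, has $\nabla^2G_t\succ0$ on $\mathbb R^d$, and satisfies, for all $\epsilon\in(0,1/2]$,*
$$\gamma_{\rm l}^2\le C\,\Gamma,\qquad\Delta_{\rm l}(\epsilon)\le C\min\{\Gamma\epsilon^2,\ \epsilon^{2-t}\}.$$

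(Proof in Appendix VI.) A single family is optimal for all outlier weights, and Lemma 4 applies to it as well. In particular, dimension-free left sensitivity is possible if and only if
$$n\gtrsim d^{(2-t)/(2-2t)}.$$
The exponent is $3/2$ at $t=1/2$ and $11/2$ at $t=9/10$.

The next lemma shows that this threshold is not caused by a few badly placed clusters. It also shows that for $t>2/3$, dense Gaussian statistics cannot replace the blocks.

**Lemma 6.** *(i) Take any family with $d\ge2$ parameters on $n$ outcomes. For every left cluster and every $\epsilon\in(0,1/2]$, some outlier gives*
$$L_{\rm l}^\epsilon(\boldsymbol\theta_0)-\inf L_{\rm l}^\epsilon\ge c\min\{dn^{-2/p}\epsilon^2,\ \epsilon^{2-t}\}.$$

*(ii) Let $n>d\ge3$, let $\xi$ be counting measure, and let $\boldsymbol\phi(1),\dots,\boldsymbol\phi(n)$ be independent standard Gaussian vectors. Then $\gamma_{\rm l}^2\ge c\,d^{p/2}/n$ with probability at least $0.9$.*

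(Proof in Appendix VII.) Table 1 compares the rates.

| Order of $n$ | $d$ | $d^{5/3}$ | $d^2$ | $d^3$ |
|---|---|---|---|---|
| Euclidean-section rate $d/n^{2/p}$ | $d^{2/3}$ | $d^{4/9}$ | $d^{1/3}$ | $1$ |
| **Optimal $\gamma_{\rm l}^2$** | $d^2$ | $d^{2/3}$ | $d^{1/2}$ | $1$ |
| $\gamma_{\rm l}^2$ with Gaussian statistics, at least | $d^2$ | $d^{4/3}$ | $d$ | $1$ |
| $\gamma_{\rm r}^2$ in any symmetric family | $1$ | $1$ | $1$ | $1$ |

*Table 1: Orders of magnitude at $t=4/5$, where $p=6$.*

## 6 Discussion

We comment on ANW's criterion for the left minimizer, on our assumptions, and on what remains open.

ANW reduce left robustness to that of an $f$-mean when $G_t$ is strongly convex. By (1), $D(\lambda\boldsymbol\theta)\le\lambda D(\boldsymbol\theta)$ for $\lambda\ge1$, whatever the base measure. Hence no cumulant with $t<1$ is strongly convex on its whole parameter space, and that criterion needs a restricted domain. Inequality (2) applies on the whole space.

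We have assumed a cumulant that is finite everywhere. In the two examples of ANW it instead blows up at a boundary point, and then $\Delta_{\rm l}(\epsilon)=\infty$ for every $\epsilon$. To see this, take the one-point cluster $\boldsymbol\theta_0$ and move $\boldsymbol\theta_*$ to the boundary point along a segment. The slope of $D$ diverges, so $B(\boldsymbol\theta_0\|\boldsymbol\theta_*)\to\infty$, while $B(\boldsymbol\theta_*\|\boldsymbol\theta_0)\to1/s$. Thus $L^\epsilon_{\rm l}(\boldsymbol\theta_0)-L^\epsilon_{\rm l}(\boldsymbol\theta_*)\to\infty$. This is consistent with the robustness that ANW observe, since a center can collapse to the boundary while moving a bounded Euclidean distance.

Like ANW, we let outliers range over all parameters, including those whose densities have different supports. Our lower bounds use this freedom. Two questions remain open: the dependence on $t$ of the constants in Theorem 5, and the best constant in Theorem 3 at a fixed temperature.

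## 7 Conclusion

Tempering can make both population minimizers robust, with a best sensitivity asymptotic to $(1-t)^{-1/2}$. On $n$ outcomes, the best squared sensitivity of the left minimizer has order $\Gamma_t(d,n)$, while that of the right minimizer need not grow with $d$. With many parameters and few outcomes, no choice of base measure or sufficient statistic closes this gap.

# Appendix

Section I collects basic facts, and Sections II–VII prove the numbered statements in order. Auxiliary lemmas carry letters. For vectors, $|\cdot|$ is the Euclidean norm.

## I Cheatsheet

We have $p-1=1/s$ and $p/(p-1)=2-t$. Let $u\in\mathbb S$ and $y\in X$. Hölder's inequality gives
$$\langle y,v(u)\rangle\le N(y),\qquad|\langle y,v(u)\rangle|\le\|y\|_p,\qquad\int u_+^qy^2\,d\xi\le\|y\|_p^2.\tag{4}$$
Also $\langle u,v(u)\rangle=1$ and $\max\{N(y),N(-y)\}\ge\|y\|_p/2$.

Since $p>2$, the function $N$ is $C^2$ on $X\cap\{N>0\}$. Writing $N''(u)[y]$ for its second derivative in direction $y$,
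$$N'(u)y=\langle y,v(u)\rangle,\qquad N''(u)[y]=Q_u(y)/s,\qquad Q_u(y+\tau u)=Q_u(y).\tag{5}$$

Taylor's formula gives $(a+h)_+^p\le a_+^p+pa_+^{p-1}h+C(a_+^qh^2+|h|^p)$. Integrating and using $z^{1/p}\le1+(z-1)/p$, we get
$$N(u+y)\le1+\langle y,v(u)\rangle+C\Big(\int u_+^qy^2\,d\xi+\|y\|_p^p\Big).\tag{6}$$

Multiplying $\xi$ by a constant leaves $B$ unchanged. On a finite sample space, multiplying the $i$th coordinate of every element of $X$ by $\xi(i)^{1/p}$ turns $\xi$ into counting measure. This preserves $N$, $\|\cdot\|_p$, $\langle y,v(u)\rangle$ and $Q_u(y)$.

## II Proof of Lemma 1

By (5) and homogeneity, the tangent to $D$ at $\boldsymbol\theta$ takes the value $\langle1+s\boldsymbol\theta'^\top\boldsymbol\phi,v(u_{\boldsymbol\theta})\rangle$ at $\boldsymbol\theta'$. This gives (a).

**Left side.** By (a), $1-sL_{\rm l}=\ell/D$ for an affine function $\ell$. At any critical point $\boldsymbol\theta_0$, with $\rho=1-sL_{\rm l}(\boldsymbol\theta_0)$, we have $\ell(\boldsymbol\theta_0)=\rho D(\boldsymbol\theta_0)$ and $\nabla\ell=\rho\nabla D(\boldsymbol\theta_0)$. So $\ell$ is $\rho$ times the tangent to $D$ at $\boldsymbol\theta_0$. This proves the identity in (b). It also shows that a critical point with $\rho>0$ is a global minimizer, unique if $g(\boldsymbol\theta_0)\succ0$.

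The Hessian of $L_{\rm l}$ at $\boldsymbol\theta_0$ is $\rho g(\boldsymbol\theta_0)$. When it is nonsingular, the implicit function theorem yields a critical point of $L^\epsilon_{\rm l}$ for small $\epsilon$. By the previous paragraph this point is the minimizer, so
$$\boldsymbol z=-\rho^{-1}g(\boldsymbol\theta_0)^{-1}\nabla_1B(\boldsymbol\theta_0\|\boldsymbol\theta_*).$$

Let $u=u_{\boldsymbol\theta_0}$ and $u_*=u_{\boldsymbol\theta_*}$. For $\boldsymbol h\in\mathbb R^d$ put $e=s\boldsymbol h^\top\boldsymbol\phi/D(\boldsymbol\theta_0)$. The derivative of $u_{\boldsymbol\theta}$ at $\boldsymbol\theta_0$ in direction $\boldsymbol h$ is $y=e-\langle e,v(u)\rangle u$. As $u\notin E$, the map $\boldsymbol h\mapsto y$ is a bijection onto $T_u$. By (5) and (a),
$$\boldsymbol h^\top g(\boldsymbol\theta_0)\boldsymbol h=\frac{Q_u(e)}{s^2}=\frac{Q_u(y)}{s^2},\qquad\boldsymbol h^\top\nabla_1B(\boldsymbol\theta_0\|\boldsymbol\theta_*)=-\frac{\langle y,v(u_*)\rangle}{s}.\tag{7}$$
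Therefore
$$\rho^2\boldsymbol z^\top g(\boldsymbol\theta_0)\boldsymbol z=\sup_{0\ne y\in T_u}\frac{\langle y,v(u_*)\rangle^2}{Q_u(y)}.$$
This proves (2) on $\mathbb S\setminus E$. Written as $\langle y-\langle y,v(u)\rangle u,v(u_*)\rangle^2\le\gamma_{\rm l}^2Q_u(y)$ for all $y\in X$, the inequality extends to $\mathbb S$ by continuity.

**Right side.** Let $\bar u=\mathbb E_iu_{\boldsymbol\theta_i}$. Then $1-sL_{\rm r}(\boldsymbol\theta)=\langle\bar u,v(u_{\boldsymbol\theta})\rangle\le N(\bar u)$, so $N(\bar u)>0$ for a cluster. Equality holds when $u_{\boldsymbol\theta}=\bar u/N(\bar u)$, that is, at the weighted mean in (b). Hence $\rho=N(\bar u)=D(\boldsymbol\theta_0)\mathbb E_i[1/D(\boldsymbol\theta_i)]$. Differentiating the weighted mean in $\epsilon$ gives
$$\boldsymbol z=\frac{D(\boldsymbol\theta_0)}{\rho D(\boldsymbol\theta_*)}(\boldsymbol\theta_*-\boldsymbol\theta_0).$$
For $\boldsymbol h=\rho\boldsymbol z$, the vector $e$ differs from $u_*$ by a multiple of $u$. Now (7) gives $\rho^2\boldsymbol z^\top g(\boldsymbol\theta_0)\boldsymbol z=Q_u(u_*)/s^2$, and (c) follows by density. ∎

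## III Proof of Theorem 2

### III.1 Part (i)

We use a standard leverage-score argument twice.

**Lemma A.** *Let $V\subseteq\mathbb R^n$ have dimension $k\ge1$, and let $w_i\ge0$. Some $y\in V$ has $\|y\|_\infty=1$ and $\sum_iw_iy_i^2\le k^{-1}\sum_iw_i$. The bound persists if $y$ is normalized in $\ell_p$.*

*Proof.* If the form $\sum_i w_iy_i^2$ is degenerate on $V$, take a null vector. Otherwise take a basis $f_1,\dots,f_k$ orthonormal for this form, and put $K_i=\sum_jf_j(i)^2$. Since $\sum_iw_iK_i=k$, some index $i_0$ has $K_{i_0}\ge k/\sum_i w_i$. The vector $K_{i_0}^{-1}\sum_jf_j(i_0)f_j$ has coordinate $i_0$ equal to $1$, and the form takes the value $1/K_{i_0}$ on it. Normalizing it in $\ell_\infty$ or $\ell_p$ can only shrink it. ∎

Lemma A with unit weights gives $x\in E$ with $\|x\|_\infty=1$ and $\sum_ix_i^2\le n/d$. In particular $\|x\|_p\ge1$. We show that $x/\|x\|_p$ has the required property.

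Fix a hyperplane of $E$ and a set $J$ of at most $d/2-1$ coordinates. The vectors of the hyperplane that vanish on $J$ form a space of dimension at least $d/2$. Apply Lemma A to this space, with weights $|x_i|^q$ outside $J$ and $0$ on $J$. We get a unit vector $y$ with
$$\kappa:=\frac{\sum_i|x_i|^qy_i^2}{\|x\|_p^q}\le\frac2d\cdot\frac{\sum_{i\notin J}|x_i|^q}{\|x\|_p^q}.\tag{8}$$
Hölder's inequality always gives $\kappa\le1$. The other terms of $\Gamma_t$ come from three estimates of (8).

**Case $q\le2$.** Take $J=\emptyset$. By concavity, $\sum_i|x_i|^q\le nd^{-q/2}$. So $\kappa\le2n/d^{p/2}$.

**Case $q>2$, first estimate.** Take $J=\emptyset$. Hölder's inequality gives
$$\sum_i|x_i|^q\le\Big(\sum_ix_i^2\Big)^{2/q}\Big(\sum_i|x_i|^p\Big)^{1-2/q}\le(n/d)^{2/q}\,\|x\|_p^{\,q-4/q}.$$
So $\kappa\le(2/d)(n/d)^{2/q}=2(n/d^{p/2})^{2/q}$.

**Case $q>2$, second estimate.** Let $J$ index the $\lfloor d/2\rfloor-1$ largest values of $|x_i|$. Outside $J$ we have $x_i^2\le(n/d)/\lfloor d/2\rfloor\le3n/d^2$. So
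$$\kappa\le\frac2d\Big(\frac{3n}{d^2}\Big)^{q/2-1}\frac nd\le\Big(\frac{3n}{d^2}\Big)^{q/2}.$$

The best applicable estimate proves (i).

### III.2 Part (ii)

We use three published facts.

* **(F1)** For $r$ i.i.d. points in $\mathbb R^k$, the expected supremum over half-spaces of the absolute difference between empirical and true probability is at most an absolute constant times $\sqrt{k/r}$ (the VC bound; Vershynin, 2018, Section 8.3).
* **(F2)** For $p\ge2$, an $M\times m$ standard Gaussian matrix $W$ has $\mathbb E\|W\|_{2\to p}\le\sqrt m+\sqrt p\,M^{1/p}$ (the Chevet–Gordon inequality; Gordon, 1985).
* **(F3)** If $f_1,\dots,f_b$ are $1$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_jf_j\le\max_j\mathbb Ef_j+\sqrt{2\log b}$ (Gaussian concentration).

Step 1 below is the small-ball method of Koltchinskii and Mendelson (2015). Assigning a coordinate to each pair of basis vectors appears, for a different purpose, in Freeman et al. (2022, Proposition 3.6).

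**Lemma B.** *There is an absolute integer $C_1$ such that, for all positive integers $b,m$ and $r\ge C_1m$, some injective matrix $A\in\mathbb R^{b^2r\times bm}$ satisfies*
$$\sum_i|(Ax)_i|^q(Ay)_i^2\ge\frac{c}{b+m^{p/2}/r}\,\|Ax\|_p^q\,\|Ay\|_p^2\qquad\text{for all }x,y.$$

*Proof.* Write $x=(x^1,\dots,x^b)$ with $x^j\in\mathbb R^m$, and set $\|x\|_*=(\sum_j|x^j|^p)^{1/p}$. For each ordered pair $(j,k)\in\{1,\dots,b\}^2$, draw a group of $r$ rows that are standard Gaussian on blocks $j$ and $k$ and zero elsewhere. All rows are independent. Call the resulting matrix $\tilde A$.

**Step 1: overlap.** Call a group *good* if, for every nonzero $x$ supported on its blocks, at most $r/4$ of its rows $\omega$ satisfy $|\omega^\top x|\le|x|/4$. This slab has Gaussian probability below $1/5$, and its complement consists of two disjoint half-spaces. By (F1) and Markov's inequality, each group is good with probability at least $1/2$ once $C_1$ is large enough.

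Fix $x$ and $y$. In a good group $(j,k)$, at least $r/2$ rows satisfy both $|\omega^\top x|\ge|x^j|/4$ and $|\omega^\top y|\ge|y^k|/4$. So if all groups of a matrix $A$ are good,
$$\sum_i|(Ax)_i|^q(Ay)_i^2\ge\frac{r}{2\cdot4^p}\sum_j|x^j|^q\sum_k|y^k|^2\ge\frac r{2\cdot4^p}\|x\|_*^q\|y\|_*^2.\tag{9}$$
The last step uses $q\le p$ and $2\le p$. In particular, $A$ is injective.

**Step 2: norm.** Let $W_j$ be the restriction to block $j$ of the $(2b-1)r$ rows of $\tilde A$ that involve this block. It is a standard Gaussian matrix. Each row involves at most two blocks, so
$$\|\tilde Ax\|_p^p\le2^{p-1}\sum_j\|W_jx^j\|_p^p.$$
Let $\|\cdot\|$ be the operator norm from $\|\cdot\|_*$ to $\ell_p$. The map $W\mapsto\|W\|_{2\to p}$ is $1$-Lipschitz in the Frobenius norm. Thus (F2), (F3) and $\sqrt{\log b}\lesssim b^{1/p}$ give
$$\mathbb E\|\tilde A\|\le2\,\mathbb E\max_j\|W_j\|_{2\to p}\lesssim\sqrt m+(br)^{1/p}.$$

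**Step 3: both at once.** Let $A$ have independent groups $A_{jk}$, each conditioned on being good. Replacing the bad groups of $\tilde A$ by zero cannot increase its norm. The resulting matrix has the law of $(\delta_{jk}A_{jk})$, where the $\delta_{jk}$ are Bernoulli variables independent of $A$, with means $\pi_{jk}\ge1/2$. Jensen's inequality gives
$$\mathbb E\|\tilde A\|\ge\mathbb E\|(\delta_{jk}A_{jk})\|\ge\mathbb E\|(\pi_{jk}A_{jk})\|\ge\tfrac12\mathbb E\|A\|.$$
Hence some $A$ has only good groups and satisfies $\|A\|^p\lesssim m^{p/2}+br$. Substituting $\|x\|_*\ge\|Ax\|_p/\|A\|$, and the same bound for $y$, into (9) proves the lemma. ∎

Set $C_0=4C_1$. For an integer $b$ with $1\le b\le\min\{d,n/(C_0d)\}$, take $m=\lceil d/b\rceil\le2d/b$ and $r=\lfloor n/b^2\rfloor$. Then $r\ge n/(2b^2)\ge C_1m$. Any $d$-dimensional subspace of the range of $A$, padded with zeros, lies in $\ell_p^n$. By Lemma B, its reciprocal overlap is at most a constant times (3).

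If $q\le2$, choose $b=1$.

If $q>2$, let $b_0=(d^{p/2}/n)^{2/q}=d(d/n)^{2/q}\le d$, so that (3) equals $b+b(b_0/b)^{q/2}$. Choose
$$b=\max\big\{1,\lfloor\min\{b_0,\,n/(C_0d)\}\rfloor\big\}.$$

* If $b_0\le1$, then (3) is at most $2$.
* If $1<b_0\le n/(C_0d)$, then $b\asymp b_0$ and (3) is $\lesssim b_0$.
* Otherwise $b\asymp n/d$ and $b\le b_0$, so (3) is $\lesssim b^{1-q/2}b_0^{q/2}\asymp(d^2/n)^{q/2}$.

In every case (3) is $\lesssim\Gamma_t(d,n)$. ∎

## IV Proof of Theorem 3

### IV.1 The lower bounds

The argument is an infinitesimal version of Nordlander's (1960) area method that does not need a symmetric norm.

Coercivity gives $N>0$ on $E\setminus\{0\}$, because $D(\lambda\boldsymbol\theta)/\lambda\to N(s\boldsymbol\theta^\top\boldsymbol\phi)$ as $\lambda\to\infty$. Identify a plane of $E$ with $\mathbb R^2$, and let $K=\{N\le1\}$ in this plane. Then $\partial K\subseteq\mathbb S$.

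Put $e_\alpha=(\cos\alpha,\sin\alpha)$, $e_\alpha^\perp=e_{\alpha+\pi/2}$, $\nu(\alpha)=N(e_\alpha)$ and $u=e_\alpha/\nu$. Within the plane,
$$\nabla N(u)=\nu e_\alpha+\nu'e_\alpha^\perp,\qquad N''(u)[y]=\nu(\nu+\nu'')(y^\top e_\alpha^\perp)^2.$$
On each side we may assume that the sensitivity is finite.

**Right side.** Choose $u_*\in\partial K$ to maximize $u_*^\top e_\alpha^\perp$, and call the maximum $h(\alpha)$. Lemma 1(c) and (5) give
$$\nu(\nu+\nu'')\le s\gamma_{\rm r}^2\,h^{-2}.$$
The polar body $K^\circ$ has support function $\nu$, and its radial function in direction $e_\alpha^\perp$ is $1/h(\alpha)$. So $\nu(\nu+\nu'')$ and $h^{-2}$ both integrate over $[0,2\pi]$ to twice the area of $K^\circ$. Hence $s\gamma_{\rm r}^2\ge1$.

**Left side.** The vector $y=\nu e_\alpha^\perp-\nu'e_\alpha$ lies in $T_u$. Its derivative in $\alpha$ is $y'=-(\nu+\nu'')e_\alpha$, so $\det(y,y')=\nu(\nu+\nu'')$. Taking $u_*=y/N(y)$ in (2) gives
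$$N(y)^2\le s\gamma_{\rm l}^2\,\nu^2\det(y,y').$$
Write $y=|y|e_{\psi(\alpha)}$ with $\psi(\alpha)-\alpha\in(0,\pi)$. The inequality becomes
$$\nu(\alpha)^{-2}\le s\gamma_{\rm l}^2\,\psi'(\alpha)\,\nu(\psi(\alpha))^{-2}.$$
Over one period $\psi$ increases by $2\pi$, so integration gives $s\gamma_{\rm l}^2\ge1$.

### IV.2 The construction

Fix $\lambda\ge2$ and put $\eta=e^{-\lambda^2/4}$. In this subsection, $O(\cdot)$ hides absolute constants. The notation $o(1)$ refers to $p\to\infty$ with $\lambda$ fixed, uniformly in $d$ and in all the vectors involved.

Let $P$ be the Gaussian law $\mathcal N(\lambda e_0,I)$ of $\omega=(\omega_0,\dots,\omega_d)$. On $\{\omega_0>0\}$ take $d\xi=\omega_0^p\,dP$ and $\phi_j=\omega_j/\omega_0$. Identify $X$ with $\mathbb R^{d+1}$ through the basis $1,\phi_1,\dots,\phi_d$. Then
$$N(x)^p=\mathbb E_P\big[(x^\top\omega)_+^p\,\mathbf 1_{\omega_0>0}\big].$$
This is positive for $x\neq0$, so the family is coercive.

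Fix $x$ with $|x|=1$ and $x_0\ge0$, and let $R=x^\top\omega$. Let $P_x$ be the probability law with density proportional to $R_+^p$ relative to $P$. Let $P_x^+$ be $P_x$ conditioned on $\omega_0>0$. Differentiation gives
$$\frac{\nabla N(x)}{N(x)}=\mathbb E_{P_x^+}\Big[\frac\omega R\Big],\qquad\frac{\nabla^2N(x)}{N(x)}=(p-1)\operatorname{Cov}_{P_x^+}\Big(\frac\omega R\Big).\tag{10}$$
Under $P_x$ we have $\omega=Rx+\mu+Z$, where $\mu=\lambda(e_0-x_0x)$ and $Z$ is standard Gaussian on $x^\perp$, independent of $R$. The density of $R$ on $(0,\infty)$ is proportional to $r^pe^{-r^2/2+\beta r}$, with $\beta=\lambda x_0\in[0,\lambda]$.

**Step 1: $R$ concentrates.** Let $I_k=\int_0^\infty r^ke^{-r^2/2+\beta r}\,dr$ and $\tau_k=I_k/I_{k-1}$. Cauchy–Schwarz gives $\tau_k\le\tau_{k+1}$, and integration by parts gives $\tau_k(\tau_{k+1}-\beta)=k$. So $\sqrt{k-1}\le\tau_k\le\sqrt k+\lambda$ for $k>1$. It follows that
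$$\mathbb E_{P_x}(\sqrt p/R)^j=p^{j/2}I_{p-j}/I_p=1+o(1)\qquad(j=1,\dots,4).$$
Hence $\sqrt p/R\to1$ in $L^4(P_x)$.

For a Euclidean unit vector $w\perp x$, set $Y=\sqrt p\,w^\top\omega/R-w^\top\mu$. By independence,
$$Y-w^\top Z=(\sqrt p/R-1)\,w^\top(\mu+Z)$$
tends to $0$ in $L^4(P_x)$. So $Y$ has mean $o(1)$, second moment $1+o(1)$ and fourth moment $3+o(1)$.

**Step 2: conditioning changes little.** If $R\ge\lambda$, then
$$\omega_0=x_0R+\lambda(1-x_0^2)+Z_0\ge\lambda+Z_0.$$
So $P_x(\omega_0\le0)\le\eta^2+o(1)$. By Cauchy–Schwarz, for large $p$ the variable $Y$ has mean $O(\eta)$ and variance $1+O(\eta)$ under $P_x^+$.

Let $\Pi$ be the orthogonal projection on $x^\perp$. Since $x^\top\omega/R=1$, (10) yields
$$|\nabla\log N(x)-x|=o(1),\qquad N''(x)[y]=(1+O(\eta))\,N(x)\,|\Pi y|^2.$$

**Step 3: sensitivities.** Rescale $\xi$ so that $N(e_0)=1$. Integrating the gradient estimate along the arc from $e_0$ to $x$ gives $N(x)=1+o(1)$. Thus every $u\in\mathbb S$ has $|u|=1+o(1)$ and $\nabla N(u)=u/|u|+o(1)$.

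Take $x=u/|u|$. Every $y\in T_u$ then has $|\Pi y|=(1+o(1))|y|$. For all $u,u_*\in\mathbb S$ and $y\in T_u$, we obtain
$$N''(u)[u_*]\le1+O(\eta),\qquad N''(u)[y]\ge(1-O(\eta))|y|^2,\qquad|N'(u_*)y|\le(1+o(1))|y|.$$
For large $\lambda$ and then large $p$, the metric $g$ is therefore nonsingular by (7). Lemma 1(c) and (5) bound both $s\gamma_{\rm l}^2$ and $s\gamma_{\rm r}^2$ by $1+O(\eta)$. It remains to choose $\lambda$ according to $\delta$, and then $t_0$. ∎

## V Proof of Lemma 4

Let $u_*=a+e\in\mathbb S$ with $a\ge0$ and $e\in E$. By symmetry,
$$\|(u_*)_-\|_p\le\|e_-\|_p=\|e_+\|_p\le1.$$
So $\|u_*\|_p\le2^{1/p}$. The bound on $\gamma_{\rm r}$ follows from Lemma 1(c) and (4).

Take a cluster and let $u=u_{\boldsymbol\theta_0}$. After contamination, the average of the points $u_{\boldsymbol\theta_i}$ is $\rho'(u+y)$, where $\rho'=(1-\epsilon)\rho\in[1/4,1]$ and $y=\epsilon u_*/\rho'$. By Lemma 1(a), (4) and (6),
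$$s\big(L_{\rm r}^\epsilon(\boldsymbol\theta_0)-\inf L_{\rm r}^\epsilon\big)\le\rho'\big(N(u+y)-1-\langle y,v(u)\rangle\big)\le C\epsilon^2.\qquad∎$$

## VI Proof of Theorem 5

Take a left cluster, and write $u=u_{\boldsymbol\theta_0}$, $u'=u_{\boldsymbol\theta}$ and $u_*=u_{\boldsymbol\theta_*}$. Lemma 1 gives
$$s\big(L_{\rm l}^\epsilon(\boldsymbol\theta_0)-L_{\rm l}^\epsilon(\boldsymbol\theta)\big)=\langle u'-u,\bar v\rangle,\qquad\bar v=(1-\epsilon)\rho\,v(u)+\epsilon\,v(u_*).\tag{11}$$
The right-hand side is continuous in $(u,u',u_*)$. So, with $\rho=1$, it is at most $s\Delta_{\rm l}(\epsilon)$ for every triple in $\mathbb S$.

### VI.1 Part (i)

**Lemma C.** *Let $\kappa>0$. Suppose $u\in\mathbb S$ and $y\in E\cap T_u$ satisfy $\|y\|_p=1$ and $Q_u(y)\le\kappa$. Then*
$$\gamma_{\rm l}^2\ge\frac1{4\kappa},\qquad\Delta_{\rm l}(\epsilon)\ge c\min\{\epsilon^2/\kappa,\ \epsilon^{2-t}\}.$$
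*If $u=u_{\boldsymbol\theta_0}$, every left cluster with minimizer $\boldsymbol\theta_0$ admits an outlier that achieves the second bound.*

*Proof.* Choose the sign of $y$ so that $N(y)\ge1/2$, and let $u_*=y/N(y)\in\mathbb S$. Then $\langle y,v(u_*)\rangle\ge1/2$, and (2) gives the first bound.

For $\delta>0$ let $N_\delta=N(u+\delta y)$. By (4) and (6),
$$1\le N_\delta\le1+C(\kappa\delta^2+\delta^p).$$
Since $y\in E$, the point $u'=(u+\delta y)/N_\delta$ lies in $\mathbb S$. Using $\langle u',\bar v\rangle\le1$, we get
$$\langle u'-u,\bar v\rangle=\delta\langle y,\bar v\rangle-(N_\delta-1)\langle u',\bar v\rangle\ge\frac{\epsilon\delta}2-C(\kappa\delta^2+\delta^p).$$
Take $\delta=c'\min\{\epsilon/\kappa,\epsilon^{1-t}\}$, with $c'$ small enough in terms of $t$. The last expression is then at least $\epsilon\delta/4$, and (11) gives the second bound. For the final claim, keep $u$ and $\rho$ fixed, and approximate $u_*$ by points $u_{\boldsymbol\theta_*}$. ∎

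Pass to counting measure as in Section I, and take $x\in E$ from Theorem 2(i). Choose its sign so that $N(x)\ge1/2$, and let $u=x/N(x)$. The hyperplane $E\cap T_u$ contains a unit vector $y$ with
$$Q_u(y)\le2^q\sum_i|x_i|^qy_i^2\le C/\Gamma.$$
Lemma C proves (i).

### VI.2 Part (ii)

Apply Theorem 2(ii) with $\lfloor n/4\rfloor$ coordinates, which changes $\Gamma$ by at most a constant factor. We obtain an injective matrix $A$ with $d$ columns and at most $n/4$ rows $A_i$, which we may take to be nonzero, such that
$$\sum_i|(Ax)_i|^q(Ay)_i^2\ge\frac c\Gamma\,\|Ax\|_p^q\,\|Ay\|_p^2.\tag{12}$$
To turn $A$ into a TEM, we must add the constant function and allow for the positive part in (1). Four outcomes per row suffice.

**Step 1: the family.** Choose $\zeta\in\mathbb R^d$ such that $a_i:=|(A\zeta)_i|>0$ for all $i$. The outcomes are the triples $(i,j,\sigma)$ with $j\in\{1,2\}$ and $\sigma=\pm1$. Set
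$$\xi(i,j,\sigma)=(ja_i)^p,\qquad\boldsymbol\phi(i,j,\sigma)=\frac{\sigma A_i}{ja_i}.$$
After passing to counting measure, an element $x=x_0+\boldsymbol x^\top\boldsymbol\phi$ of $X$ has coordinates $ja_ix_0+\sigma(A\boldsymbol x)_i$. So $1,\phi_1,\dots,\phi_d$ are linearly independent, the family is symmetric and coercive, and $\Theta=\mathbb R^d$.

Put $w_i(x)=(a_ix_0,(A\boldsymbol x)_i)\in\mathbb R^2$. Then $\|x\|_p^p\asymp\sum_i|w_i(x)|^p$.

Let $\hat x$ be whichever of $x_0\zeta$ and $\boldsymbol x$ has the larger image under $A$ in $\ell_p$ norm. Then $|w_i(x)|\ge|(A\hat x)_i|$ for all $i$, and $\|A\hat x\|_p\ge c\|x\|_p$. Applying (12) to $\hat x$ and $\hat y$ gives, for all $x,y\in X$,
$$\sum_i|w_i(x)|^q|w_i(y)|^2\ge\frac c\Gamma\,\|x\|_p^q\,\|y\|_p^2.\tag{13}$$

**Step 2: sensitivity.** Suppose $x_0\ge0$. For each $i$, choose $\sigma$ with $\sigma(A\boldsymbol x)_i\ge0$. The coordinates $(i,1,\sigma)$ and $(i,2,\sigma)$ of $x$ are then both at least $|w_i(x)|$. Moreover, $(h_1+\sigma h_2)^2+(2h_1+\sigma h_2)^2\ge|h|^2/7$ for $h\in\mathbb R^2$. Hence, for all $y\in X$,
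$$\int x_+^qy^2\,d\xi\ge\frac17\sum_i|w_i(x)|^q|w_i(y)|^2.\tag{14}$$
Every $u\in\mathbb S$ has $\|u\|_p\ge1$. So (13) and (14) give $Q_u(y)\ge c\|y\|_p^2/\Gamma$ for $y\in T_u$. By (7), $\nabla^2G_t\succ0$. By (2) and (4), $\gamma_{\rm l}^2\le C\Gamma$.

**Step 3: displacement.** Let $u,u'\in\mathbb S$, $y=u'-u$ and $\delta=\|y\|_p$. Taylor's formula for $N^p$ between $u$ and $u'$ gives
$$1-\langle u',v(u)\rangle=(p-1)\int_0^1(1-\tau)\int(u+\tau y)_+^q\,y^2\,d\xi\,d\tau.$$
Inequality (14) applies along the whole segment.

For $w,h\in\mathbb R^2$ we have
$$\int_0^1(1-\tau)|w+\tau h|^q\,d\tau\ge c(|w|^q+|h|^q),$$
because the left side is continuous, homogeneous of degree $q$, and positive unless $w=h=0$. Together with (13), this gives
$$1-\langle u',v(u)\rangle\ge c\sum_i\big(|w_i(u)|^q+|w_i(y)|^q\big)|w_i(y)|^2\ge c\big(\delta^2/\Gamma+\delta^p\big).$$

For a cluster, $(1-\epsilon)\rho\ge1/4$. By (4), the quantity in (11) is therefore at most
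$$\epsilon\delta-c\big(\delta^2/\Gamma+\delta^p\big).$$
Dropping the term $\delta^p$ and maximizing over $\delta$ gives $C\Gamma\epsilon^2$. Dropping the term $\delta^2/\Gamma$ instead gives $C\epsilon^{p/(p-1)}=C\epsilon^{2-t}$. ∎

## VII Proof of Lemma 6

**Part (i).** Pass to counting measure and let $u=u_{\boldsymbol\theta_0}$. Hölder's inequality gives $\sum_i(u_i)_+^q\le n^{2/p}$. The space $E\cap T_u$ has dimension at least $d-1$. By Lemma A with weights $(u_i)_+^q$, it contains a unit vector $y$ with $Q_u(y)\le n^{2/p}/(d-1)$. Now apply Lemma C.

**Part (ii).** Define $x\in E$ by $x_i=\boldsymbol\phi(1)^\top\boldsymbol\phi(i)/|\boldsymbol\phi(1)|$. Then $x_1=|\boldsymbol\phi(1)|$, and the other coordinates are standard Gaussian. With probability at least $0.9$, both $x_1\ge c\sqrt d$ and $\sum_{i\ge2}|x_i|^q\le Cn$ hold.

Let $u=x/N(x)$, and note that $N(x)\ge x_1$. The space $\{y\in E\cap T_u:y_1=0\}$ has dimension at least $d-2$. Apply Lemma A to it, with weight $0$ at $i=1$ and $|u_i|^q$ elsewhere. We get a unit vector $y$ with
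$$Q_u(y)\le\frac{Cn}{(d-2)\,d^{q/2}}\lesssim\frac n{d^{p/2}}.$$
Lemma C completes the proof. ∎
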